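\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand\unif{\mathrel{\stackrel{?}{=}}}
\newcommand\cst[1]{\mathsf{#1}}
\newcommand\seq[1]{\overline{#1}}
\newcommand\br[1]{\langle #1\rangle}
\newcommand\amp{\mathbin{\&}}
\DeclareMathOperator\LV{LV}
\DeclareMathOperator\gen{gen}
\DeclareMathOperator\sk{sk}
\DeclareMathOperator\cut{cut}
\DeclareMathOperator\ord{ord}

\title{Finite Complete Sets of Unifiers Are Computable for a Linear Pattern and a Variable-Disjoint Term of Any Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider full unification of a linear higher-order pattern with a simply typed term that shares no free variables with it and is otherwise arbitrary. This fragment contains all of higher-order matching, as well as flex-flex pairs that have no minimal complete set of unifiers. We give a procedure that terminates on the whole fragment and returns a complete set of unifiers whenever a finite one exists. The procedure does not decide whether this is the case. We also show that no such procedure exists if the pattern may be nonlinear, or if it is replaced by a linear solid term in the sense of Vukmirovi\'c, Bentkamp, and Nummelin.
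\end{abstract}

\section{Introduction}\label{sec:intro}

A higher-order unification problem may need infinitely many unifiers to describe its solutions. Provers that rely on full unification therefore try to recognize problems with a finite complete set of unifiers (CSU). Vukmirovi\'c, Bentkamp, and Nummelin~\cite{VBN21} organize their procedure around this idea. It passes subproblems to \emph{oracles}, which compute finite CSUs for fragments such as patterns~\cite{Mil91} and functions-as-constructors~\cite{LM16}. They add an oracle for two variable-disjoint \emph{solid} terms, one of them linear, and they name better termination as a goal for future work.

These fragments restrict the arguments of free variables on both sides of the problem. In applications, often only one side is under control. The left-hand side of a defining equation or rewrite rule is typically a linear pattern, but the term it is unified with can contain repeated and nested free variables with arguments of any order. Such problems may or may not have a finite CSU. This raises the question whether a single terminating procedure can find every finite CSU there is. For unrestricted unification the answer is no, as Section~\ref{sec:solid} will show.

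We prove that the answer is yes whenever one side is a linear pattern that shares no free variables with the other side (Theorem~\ref{thm:main}). Nothing is assumed about the other side or about the orders of the types. The procedure (Section~\ref{sec:procedure}) searches a finite set of candidates. Its completeness proof (Section~\ref{sec:completeness}) must overcome two sources of infinity.

First, solving flex-rigid pairs can go on forever, because a projection need not consume any part of the pattern. We show that a bound variable which is used too often on one branch can be used there arbitrarily often. For matching, this bounds the depth of a finite CSU in terms of the ground side and the types of the free variables alone.

Second, flex-flex pairs of the form $\lambda \seq x.\,Y\,\seq y \unif \lambda \seq x.\,F\,\seq t$ remain. They say that some bound variables must disappear from $F\,\seq t$. Pattern unification solves them by pruning arguments of $F$. For general $\seq t$, a variable can also disappear because one argument of $F$ erases what another produces, and a minimal CSU need not exist. We show that every maximally general unifier has an equivalent form in which variable scopes do not cross, and that this form has computably bounded size.

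It follows that such a flex-flex pair has a finite CSU or no minimal CSU at all, and that the absence of a finite CSU is semidecidable throughout the fragment (Section~\ref{sec:consequences}). The theorem cannot be extended from linear patterns to linear solid terms or to nonlinear patterns (Section~\ref{sec:solid}).

Our result concerns computability. The procedure is not practical, and it does not report whether the set it returns is complete.

\section{Background}\label{sec:background}

We work in the simply typed $\lambda$-calculus with any number of base types and follow the notation of~\cite{VBN21}. There are free variables, bound variables, and constants. We write $\LV(u)$ for the set of \emph{loose} variables of $u$, i.e., bound variables without a binder in $u$. A term is \emph{closed} if it has no loose variables and \emph{ground} if it has no free variables. Base types have order~$1$, and $\ord(A\to B)=\max(\ord A+1,\ord B)$.

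Terms are identified with their $\eta$-long $\beta$-normal forms. A term of base type thus has the form
\[ a\,(\lambda\seq z_1.\,u_1)\ldots(\lambda\seq z_k.\,u_k) \]
with \emph{head} $a$ and \emph{children} $u_j$ of base type. It is \emph{flex} if $a$ is a free variable and \emph{rigid} otherwise. The \emph{nodes} of a term are the occurrences of its base-type subterms, and its \emph{depth} is the largest number of nodes on a branch. A term $\lambda\seq w.\,u$, with $u$ of base type, is \emph{projective} if the head of $u$ is in $\seq w$. We write $\lambda\_.\,u$ for an abstraction that ignores all its parameters.

The substitutions $\sigma,\varrho,\pi,\theta$ map free variables to closed terms. An \emph{instance} of a term is its image under such a substitution. The letter $\delta$ denotes a substitution of arbitrary terms for loose variables. A unifier $\varrho$ is an instance of $\sigma$ if there is a $\theta$ with $\varrho X=\theta\sigma X$ for all variables $X$ of the problem. A \emph{CSU} is a set of unifiers such that every unifier is an instance of one of them. It is \emph{minimal} if no proper subset is a CSU. A unifier is \emph{maximal} if every unifier it is an instance of is also an instance of it. The elements of a minimal CSU are maximal.

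A term is \emph{linear} if no free variable occurs twice. It is a \emph{pattern} if each free variable is applied to distinct bound variables. It is \emph{solid} if each argument of a free variable is a bound variable or a ground term of base type; such a term may contain loose variables.

\begin{defi}
A problem $s\unif t$ between closed terms is \emph{one-sided} if $s$ is a linear pattern that shares no free variables with $t$.
\end{defi}

For a one-sided problem we drop the common $\lambda$-prefix, so that $s$ and $t$ have base type. We write $h\geq1$ for the depth of $s$. A term $u$ \emph{has the shape} of $s$ if $s$ is flex, or if $u$ and $s$ have the same head and each child of $u$ has the shape of the corresponding child of $s$. It \emph{fits} $s$ if, in addition, $\LV(u')\subseteq\{\seq y\}$ for each node $u'$ of $u$ that corresponds to a flex node $Y\,\seq y$ of $s$. Both properties are preserved by instantiating $u$.

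A substitution $\sigma$ for the free variables of $t$ is a \emph{solution} if $\sigma t$ fits $s$. Because $s$ is a linear pattern, $\sigma$ extends to a unifier exactly if it is a solution. The extension is unique, and it respects instances. We therefore identify unifiers with solutions.

\section{The Procedure}\label{sec:procedure}

A candidate has two layers. The upper layer produces the shape of $s$. The lower layer makes the forbidden bound variables disappear.

\subsection*{Stumps}

A \emph{stump} is a substitution $\pi$ for the free variables of $t$ in which every flex node is a \emph{hole} $H\,\seq z$. Here $H$ is a fresh variable that occurs only once, and $\seq z$ lists all bound variables in scope. We treat holes as leaves. A substitution $\sigma$ is an instance of $\pi$ exactly if it has the same heads as $\pi$ at all rigid nodes of $\pi$. Then $\sigma=\varrho\pi$, where $\varrho$ is uniquely determined on the holes.

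\begin{defi}
A rigid node of $\sigma F$ is \emph{late} if at least $h$ of its proper ancestors have the same head as it. It is \emph{foreign} if its head is a constant that does not occur in $s$. A stump is \emph{small} if it has no late or foreign nodes. The small stump $\cut(\sigma)$ results from $\sigma$ by replacing the topmost flex, late, or foreign nodes by holes.
\end{defi}

\begin{lem}\label{lem:small}
Let $F$ be a free variable of $t$. Suppose that the parameters of $F$ and the constants of $s$ number $n$ in total and have order at most $r$, and that all types occurring in their types have arity at most $\alpha$. If $\pi$ is a small stump, each branch of $\pi F$ has at most
\[ h\,n\,(1+h\alpha)^{\lfloor (r-1)/2\rfloor} \]
rigid nodes. Hence there are only finitely many small stumps up to renaming.
\end{lem}
\begin{proof}
Each head occurs at most $h$ times on the branch. Each occurrence binds at most $\alpha$ variables for the rest of the branch, and their order is at least two less than that of the head. So the branch has at most $n\sum_{j\le (r-1)/2}(h\alpha)^j$ different rigid heads.
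\end{proof}

\subsection*{Forests}

We write $\br{u_1,\dots,u_r}$, where $r\ge0$, for a fresh free variable of suitable type applied to the base-type terms $u_1,\dots,u_r$. The result has whichever base type the context requires.

\begin{defi}
Let $\Gamma$ be a list of bound variables. A \emph{forest} over $\Gamma$ is a term $S=\br{T_1,\dots,T_r}$ in which each \emph{tree} $T_i$ has the form
\[ T=y\,(\lambda\seq w_1.\,S_1)\ldots(\lambda\seq w_k.\,S_k), \]
where $y\in\Gamma$ and $S_j$ is a forest over $\Gamma,\seq w_j$. The \emph{generic term} of $S$ is defined by
\[
\gen(S)=H\,\seq e_S,\qquad
\seq e_S=e_{T_1},\dots,e_{T_r},\qquad
e_T=\lambda x_1\ldots x_k.\;y\,(\lambda\seq w_1.\,x_1\,\seq e_{S_1})\ldots(\lambda\seq w_k.\,x_k\,\seq e_{S_k}),
\]
where $H$ is a fresh free variable.
\end{defi}

Brackets do not count as nodes of a forest or toward its depth. A forest is \emph{reduced} if no bracket contains the same tree twice. For each $\Gamma$, there are only finitely many reduced forests of a given depth.

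Let $c(B)=2$ for base types $B$ and $c(A\to B)=c(B)^{c(A)}$. For a type $A$, let $N_A$ be the product of $c(B)$ over all occurrences of subexpressions $B$ in $A$, and let $d(A)=(N_A+2)^{\ord A}$.

\subsection*{The Search}

Given a one-sided problem $s\unif t$, the procedure takes two steps:
\begin{enumerate}
\item For each small stump $\pi$, form all \emph{candidates} $\{H\mapsto\lambda\Gamma_H.\,\gen(S_H)\}_H\,\pi$. Here $H$ ranges over the holes of $\pi$, $\Gamma_H$ lists the parameters of $H$, and $S_H$ is a reduced forest over $\Gamma_H$ of depth at most $d(A)$, where $A$ is the type of $H$.
\item Return the candidates $\sigma$ for which $\sigma t$ fits $s$.
\end{enumerate}
There are finitely many candidates, so the procedure terminates. It returns only solutions.

\begin{exa}
The problem $\cst f\,\cst a\unif F\,(\lambda x.\,\cst f\,x)$ has the two unifiers $F\mapsto\lambda y.\,y\,\cst a$ and $F\mapsto\lambda y.\,\cst f\,\cst a$. Both are small stumps. The problem $\cst a\unif F\,(\lambda x.\,x)$ has the unifiers $F\mapsto\lambda y.\,y^n\,\cst a$ for all $n\geq 0$ and hence no finite CSU. The procedure returns those with $n\le1$.
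\end{exa}

\begin{exa}
Consider $\lambda x.\,Y\unif\lambda x.\,F\,(\lambda y.\,\cst a)\,x$. A substitution $F\mapsto\lambda q\,z.\,P$ is a solution exactly if $z$ occurs in $P$ only below $q$. Pruning the second argument of $F$ would therefore lose unifiers. The forest $\br{q\,\br{q\,\br{},z}}$ yields the most general unifier
\[ F\mapsto\lambda q\,z.\;H\,(\lambda x_1.\,q\,(x_1\,q\,z)), \]
as Lemma~\ref{lem:instance} below confirms.
\end{exa}

\section{Proof of Completeness}\label{sec:completeness}

\begin{thm}\label{thm:main}
Let $s$ be a linear pattern that shares no free variables with $t$. If $s\unif t$ has a finite CSU, then the set returned by the procedure of Section~\ref{sec:procedure} is a CSU.
\end{thm}

Both halves of the proof follow the same plan. We inflate a solution until it is much larger than the elements of a finite CSU. The inflated solution is still an instance of one of these elements, which shows that some part of it is not needed. We then transfer this information back to the original solution.

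\subsection*{Comparing Terms}

A preorder $\le$ on terms of base type is \emph{compatible} if $a\,\seq M\le a\,\seq M'$ holds for every head $a$ whenever $M_j\,\seq z\le M'_j\,\seq z$ for all $j$ and all lists $\seq z$ of bound variables. We need a version of Milner's context lemma~\cite{Mil77}.

\begin{lem}\label{lem:context}
Let $\le$ be compatible. If $M\,\seq N\le M'\,\seq N$ for all terms $\seq N$, then $K\,M\le K\,M'$ for every term $K$ that gives a result of base type.
\end{lem}
\begin{proof}
Let $R$ be the logical relation on terms that equals $\le$ at base types. Every head is related to itself, by induction on its type and compatibility. By the fundamental lemma of logical relations, every term is related to itself. If $\seq N\mathrel R\seq N'$, then $M\,\seq N\le M\,\seq N'\le M'\,\seq N'$. So $M\mathrel RM'$, and $K\mathrel RK$ gives the claim.
\end{proof}

In particular, let $E$ be a context that binds the variables $\seq z$ around its hole. If $u\le u'$ holds under all substitutions for $\seq z$, then $E[u]\le E[u']$. This remains true if $E$ contains redexes.

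We use the following compatible preorders, each contained in the previous one:
\begin{itemize}
\item $u\le_0u'$ if $\LV(u')\subseteq\LV(u)$;
\item $u\le_{k+1}u'$ if $u$ and $u'$ have the same head and corresponding children are related by $\le_k$.
\end{itemize}
If $u\le_hu'$ and $u$ fits $s$, then $u'$ fits $s$; the same holds for having the shape of $s$. We write $u\sqsubseteq_ku'$ if $\delta u\le_k\delta u'$ for all $\delta$. By Lemma~\ref{lem:context}, if $\sigma'$ results from $\sigma$ by replacing a node $u$ by a term $u'$ with $u\sqsubseteq_ku'$, then $\sigma t\le_k\sigma't$.

\subsection*{The Rigid Part}

\begin{lem}\label{lem:late}
Let $P$ be a node of $\sigma F$ that has $h$ proper ancestors with the same rigid head $a$. Let $P\sqsubseteq_0P'$, and suppose that $\delta P=\delta P'$ whenever $\delta a$ is projective. If $\sigma'$ results from $\sigma$ by replacing $P$ by $P'$, then $\sigma t\le_h\sigma't$.
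\end{lem}
\begin{proof}
Let $B$ be the topmost ancestor of $P$ with head $a$. For a node $Q$ on the path from $B$ to $P$, let $Q'$ be the result of the replacement. It suffices to show $B\sqsubseteq_hB'$. If $\delta a$ is projective, then $\delta B=\delta B'$.

Otherwise $\delta a=\lambda\seq w.\,b\,\seq u$ with $b\notin\seq w$. Let $k$ be the number of nodes with head $a$ from $Q$ down to $P$, counting $Q$ but not $P$. We claim that $\delta'Q\le_k\delta'Q'$ for all $\delta'$ with $\delta'a=\delta a$. We go up the path. For $Q=P$ the claim holds by assumption. Passing any node preserves $\le_k$ by Lemma~\ref{lem:context}. If the node has head $a$, both results have head $b$, and the same lemma relates their children by $\le_k$. So they are related by $\le_{k+1}$. At $B$ we have $k\ge h$.
\end{proof}

\begin{lem}\label{lem:flexcut}
Suppose that $\sigma t$ has the shape of $s$. Let $\pi$ be the stump obtained from $\sigma$ by replacing its topmost flex nodes by holes. Then $\pi t$ has the shape of $s$.
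\end{lem}
\begin{proof}
Fix a free variable $\Omega_B$ for each base type $B$, and let $\theta$ map every free variable to the appropriate $\lambda\_.\,\Omega_B$. A term $u$ has the shape of $s$ if and only if $\theta u$ has it. Moreover, $\theta\sigma t=\theta\pi t$.
\end{proof}

\begin{prop}\label{prop:rigid}
If the one-sided problem $s\unif t$ has a finite CSU, then $\cut(\sigma)\,t$ has the shape of $s$ for every solution $\sigma$.
\end{prop}
\begin{proof}
Let $n$ exceed the depth of all terms in a finite CSU. By Lemma~\ref{lem:flexcut}, every solution is an instance of a stump of depth less than $n$ that produces the shape of $s$. Hence:
\begin{quote}
$(*)$\quad If $\varrho$ agrees with a solution down to depth $n$, then $\varrho t$ has the shape of $s$.
\end{quote}

Let $P$ be a late node of $\sigma$ with head $a$ and base type $B$. For a term $R$ of type $B$, define $a[R]=a\,M_1\ldots M_k$. Here $M_j=\lambda\_.\,R$ if the $j$th argument of $a$ has result type $B$, and $M_j=\lambda\_.\,\br{}$ otherwise. We write $a^n[R]$ for the $n$-fold iteration.

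If $\delta a$ is projective, then $\delta(a[R])=\delta R$. In general, let $\delta a=\lambda\seq w.\,u$. Then $\delta(a[R])$ results from $u$ by replacing the topmost nodes with a head in $\seq w$ by $\delta R$ or $\br{}$. The rest of $u$ is also present in $\delta P$, because $P$ has head $a$. So $\LV(\delta(a[R]))\subseteq\LV(\delta P)\cup\LV(\delta R)$, and therefore $P\sqsubseteq_0a^n[P]$. Trivially, $a^n[\br{}]\sqsubseteq_0\br{}$.

Let $\sigma_1$, $\sigma_2$, and $\sigma_3$ result from $\sigma$ by replacing every topmost late node $P$ by $a^n[P]$, $a^n[\br{}]$, and $\br{}$, respectively. Applying Lemma~\ref{lem:late} to one node at a time, we get $\sigma t\le_h\sigma_1t$ and $\sigma_2t\le_h\sigma_3t$. So $\sigma_1$ is a solution. By $(*)$, $\sigma_2t$ has the shape of $s$, and hence so does $\sigma_3t$.

Now replace the constants in $\sigma_3$ that do not occur in $s$ by fresh free variables. This changes $\sigma_3t$ only at occurrences of these constants, so the shape is preserved. Lemma~\ref{lem:flexcut} finishes the proof.
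\end{proof}

\subsection*{The Flex-Flex Part}

In this subsection, only the preorder $\sqsubseteq_0$ matters. We write it as $\sqsubseteq$ and its symmetric part as $\equiv$. Note that $P\sqsubseteq\theta P$, by Lemma~\ref{lem:context}, because $H\,\seq N\le_0(\theta H)\,\seq N$ for every free variable $H$. Reordering or flattening brackets preserves $\equiv$, and we do so silently. Deleting trees from a forest $S$ gives a forest $S'$ with $S\sqsubseteq S'$.

Fix a bound variable $\bot$ of base type, and call a term \emph{clean} if $\bot$ is not loose in it. The preorder ``if $u$ is clean, then $u'$ is clean'' is compatible. For terms not containing $\bot$, we have $P\sqsubseteq P'$ if and only if $\delta P'$ is clean whenever $\delta P$ is. Indeed, any other loose variable $x$ can be tested by renaming $\bot$ away and substituting $\lambda\_.\,\br\bot$ for $x$.

Let $E$ be a context of base type with one hole of base type, and let $z$ be a fresh variable. Under a given $\delta$, we call $E$ \emph{dirty} if $\delta E[z]$ contains $\bot$, \emph{erasing} if it contains neither $\bot$ nor $z$, and \emph{transparent} otherwise. A term is \emph{uncaptured} by $E$ if $E$ binds none of its loose variables.

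\begin{lem}\label{lem:kinds}
\leavevmode
\begin{enumerate}
\item If $E$ is dirty under $\delta$, then $\delta(E[P])$ is clean for no $P$. If $E$ is erasing, it is clean for all $P$. If $E$ is transparent and $P$ is uncaptured, it is clean exactly if $\delta P$ is.
\item If $Q$ is uncaptured by $E$, then $\br{E[P],Q}\sqsubseteq E[\br{P,Q}]$.
\end{enumerate}
\end{lem}
\begin{proof}
For uncaptured $P$, (1) holds because substituting for the base-type variable $z$ creates no redex. An arbitrary $P$ lies between $\br\bot$ and $\br{}$ in the cleanness preorder, under every substitution, so Lemma~\ref{lem:context} applies. For (2), if $\delta Q$ is clean, then $\br{\delta P,\delta Q}$ and $\delta P$ are equally clean under all substitutions for the variables bound by $E$. Again Lemma~\ref{lem:context} applies.
\end{proof}

Next we describe the instances of generic terms. Let $P$ be a base-type term with loose variables in $\Gamma$. The variables in $\Gamma$ are \emph{active}, and so is every variable bound in the $\lambda$-prefix of an argument of an active variable. The \emph{skeleton} $\sk(P)$ is the forest of nodes with active heads:
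\[
\sk\bigl(a\,(\lambda\seq z_1.\,u_1)\ldots(\lambda\seq z_k.\,u_k)\bigr)=
\begin{cases}
\br{a\,(\lambda\seq z_1.\,\sk u_1)\ldots(\lambda\seq z_k.\,\sk u_k)}&\text{if $a$ is active,}\\
\text{the concatenation of }\sk u_1,\dots,\sk u_k&\text{otherwise.}
\end{cases}
\]
We have $P\equiv\sk(P)$. This follows by induction on $P$, for substitutions of the active variables, using Lemma~\ref{lem:context} in the first case. In particular, $\gen(S)\equiv\sk(\gen(S))=S$.

The \emph{binder} $b(v)$ of a node $v$ of a forest is the ancestor that binds the head of $v$. If the head is in $\Gamma$, then $b(v)$ is a virtual root above all nodes.

\begin{defi}
A forest $S'$ over $\Gamma$ is a \emph{loosening} of $S$ if it has the same nodes, with the same heads and binders, and if a node that lies in the $j$th argument of $v$ in $S'$ also does so in $S$. A forest $S'$ \emph{folds into} $S$ if each tree of $S'$ has the same head as some tree of $S$ and its argument forests fold into the corresponding ones of that tree.
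\end{defi}

If $S'$ folds into $S$, then $S'$ is no deeper than $S$, and $S\sqsubseteq S'$ by induction. Removing repeated trees from the bottom up turns every forest into a reduced one such that each of the two folds into the other.

\begin{lem}\label{lem:instance}
A term $P$ with loose variables in $\Gamma$ is an instance of $\gen(S)$ if and only if some loosening of $\sk(P)$ folds into $S$.
\end{lem}
\begin{proof}
The instances of $\gen(S)$ are the terms $P^\circ\{\seq x\mapsto\seq e_S\}$, where $\lambda\seq x.\,P^\circ$ is closed and normal. By the types of the terms $e_T$, each variable that is active in $P^\circ$ with respect to $\seq x$ stands for a node $T=y\,(\lambda\seq w_j.\,S_j)_j$ of $S$. It occurs in the form $x_T\,(\lambda\seq x_j.\,R_j)_j$, where $\seq x_j$ stand for the trees of $S_j$. Performing the substitution from the top down turns this occurrence into
\[ y\,\bigl(\lambda\seq w_j.\,R_j\{\seq x_j\mapsto\seq e_{S_j}\}\bigr)_j \]
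and leaves the other nodes of $P^\circ$ as they are. So these occurrences correspond bijectively to the nodes of the skeleton of the instance. Declare the parent of an occurrence to be the occurrence that binds its head. This gives a loosening that folds into $S$.

Conversely, given a loosening and a folding, replace each active node of $P$ by an occurrence of the form above. For $x_T$, use the variable that is bound at the node's parent in the loosening, or in $\seq x$ if it has no parent, and that stands for its image under the folding. This variable is in scope, because the parent is also an ancestor in $P$, through the same argument. The result is a suitable $P^\circ$.
\end{proof}

Consequently, if $S'$ is a loosening of $S$, then $S$ is an instance of $\gen(S')$, and hence $S'\sqsubseteq S$.

\begin{defi}
A forest has a \emph{crossing} at a node $v$ if some node $w$ below $v$ has its binder strictly between $b(v)$ and $v$.
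\end{defi}

\begin{prop}\label{prop:flex}
Let $\lambda\Gamma.\,P$ be a closed term of type $A$, with $P$ of base type. Suppose that every term $P'$ with loose variables in $\Gamma$ and $P\sqsubseteq P'$ is an instance of $P$. Then there is a reduced forest $S$ without crossings and of depth at most $d(A)$ such that $P\sqsubseteq\gen(S)$ and $P$ is an instance of $\gen(S)$.
\end{prop}
\begin{proof}
Call a forest $S$ over $\Gamma$ \emph{good} if $P\sqsubseteq S$, and let $m$ be the depth of $\sk(P)$. A good forest is an instance of $P$, and hence of $\gen(\sk(P))$. By Lemma~\ref{lem:instance}:
\begin{quote}
$(\dagger)$\quad Every good forest has a good loosening of depth at most $m$.
\end{quote}
The forest $\sk(P)$ is good. Among its good loosenings, choose $S$ with the fewest pairs of a node and an ancestor. We show that $S$ has no crossing and has depth at most $d(A)$. Removing repeated trees and applying Lemma~\ref{lem:instance} then gives the claim.

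\medskip\noindent
\emph{Step 1: There is no crossing.} Otherwise, choose a node $v$ with a crossing such that no node below $v$ has one. Let $w$ witness the crossing. The \emph{family} of $v$ consists of $v$ and, recursively, of all nodes whose binder is in the family. Let $K_1,\dots,K_r$ be the trees at the topmost nodes below $v$ that are outside the family. The root of each $K_l$ has its binder above $v$ and has no crossing. So no variable of $K_l$ is bound in the family. The tree at $v$ is thus $C[\seq K]$, where the $K_l$ are uncaptured and the only loose variable of $C$ is the head of $v$. Write
\[ S=E_0[\,E[\,C[\seq K]\,]\,], \]
where $E$ begins at the node immediately below $b(v)$ on the path to $v$. Then $b(w)$ lies in $E$, and $C$ is uncaptured by $E$.

Take $n=m+1$ copies $E^1,\dots,E^n$ of $E$ with distinct bound variables. Let $K_l^i$ be the copy of $K_l$ that refers to the variables of $E^i$. Define
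\[ S^*=E_0[\,E^1[\cdots E^n[\,C[\seq L]\,]\cdots]\,],\qquad L_l=\br{K_l^1,\dots,K_l^n}. \]
The copies of $E$ are nested, but they all share one copy of $C$.

We claim that $S^*$ is good. Let $\seq z$ be fresh. For any uncaptured $\seq Q$, the term $\delta(C[\seq Q])$ is clean exactly if $\delta C[\seq z]$ is clean and $\delta Q_l$ is clean for each $z_l$ that occurs in $\delta C[\seq z]$. Hence $C[\seq L]\equiv\br{C[\seq K^1],\dots,C[\seq K^n]}$. Applying Lemma~\ref{lem:kinds}(2) to $E^n,\dots,E^1$ in turn gives
\[ E[C[\seq K]]\equiv\br{E^1[C[\seq K^1]],\dots,E^n[C[\seq K^n]]}\sqsubseteq E^1[\cdots E^n[C[\seq L]]\cdots]. \]
So $S\sqsubseteq S^*$.

By $(\dagger)$, $S^*$ has a good loosening $S'$ of depth at most $m$. Choose $i$ such that no node of $E^i$ is an ancestor of $v$ in $S'$. Call a node of $\seq K^i$ \emph{inner} if it lies below $v$ in $S'$, and \emph{outer} otherwise. The ancestors of a node in $S'$ form a subsequence of its ancestors in $S^*$ and include its binder. This has the following consequences for ancestors in $S'$:
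\begin{itemize}
\item An inner node has no ancestor in $E^i$, and its ancestors in $\seq K^i$ are inner. In particular, the copy of $w$ in $\seq K^i$ is outer.
\item An outer node has no ancestor in $C$, because all other nodes of $C$ lie below $v$ in every loosening. Its ancestors in $\seq K^i$ are outer.
\end{itemize}
Let $I_l$ and $O_l$ be the forests of inner and outer nodes of $K_l^i$, arranged as in $S'$. Let $R=\br{C[\seq I],O_1,\dots,O_r}$ and
\[ S^\circ=E_0[\,E^1[\cdots E^n[R]\cdots]\,]. \]
Delete from $S'$ the nodes of all $\seq K^j$ with $j\neq i$. This removes entire trees, so the result is still good. By the two observations above, it is a loosening of $S^\circ$. Hence $S^\circ$ is good.

In $S^\circ$, each copy $E^j$ with $j\ne i$ has an uncaptured term in its hole. Under any substitution for the loose variables of $E$, the copies are all dirty, all erasing, or all transparent. In each case, Lemma~\ref{lem:kinds}(1) shows that dropping the copies with $j\neq i$ does not affect cleanness. So $E_0[E^i[R]]$ is good. This forest is a loosening of $S$ in which $v$ is no longer an ancestor of $w$, contradicting the choice of $S$.

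\medskip\noindent
\emph{Step 2: The depth is at most $d(A)$.} Since there is no crossing, the loose variables of the tree at a node $v$ are bound at or above $b(v)$. Repeating this argument, we see that they are bound at $b(v)$, $b(b(v))$, and so on, or belong to $\Gamma$. Thus they correspond to distinct occurrences of subexpressions in $A$.

Call terms $M$ and $M'$ of type $B$ \emph{similar} if, for all $\seq N$, $M\,\seq N$ is clean exactly when $M'\,\seq N$ is. By Lemma~\ref{lem:context}, similarity is a congruence, and by induction on $B$ it has at most $c(B)$ classes. So the substitutions for the loose variables of a tree fall into at most $N_A$ classes.

Suppose that $N_A+2$ nodes $v_1,v_2,\dots$, listed from the top down on one branch, have the same binder. Let $T_j$ be the tree at $v_j$. Then $T_j=C_j[T_{j+1}]$, with $T_{j+1}$ uncaptured. For each class of substitutions $\delta$, mark the least $j$, if any, for which $C_j$ is not transparent. There are $N_A+1$ contexts, so some $j$ is unmarked. For every $\delta$, either an earlier context is dirty or erasing, or $C_j$ is transparent. By Lemma~\ref{lem:kinds}(1), replacing $T_j$ by the two siblings $C_j[\br{}]$ and $T_{j+1}$ does not affect the cleanness of $\delta T_1$. This gives a good loosening with fewer ancestor pairs, a contradiction.

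So on each branch, every node, and the virtual root, is the binder of at most $N_A+1$ nodes. The order of the head decreases from a binder to the nodes it binds. Hence the branch has at most $\sum_{1\le j\le\ord A}(N_A+1)^j\le d(A)$ nodes.
\end{proof}

\begin{lem}\label{lem:maximal}
Let $\sigma$ be a maximal solution that is an instance of a small stump $\pi$, and suppose that $\pi t$ has the shape of $s$. Then $\sigma$ is an instance of a returned candidate that is built from $\pi$ and from forests without crossings.
\end{lem}
\begin{proof}
Let $\sigma=\varrho\pi$. Since $\pi t$ already has the shape of $s$, whether $\varrho\pi$ is a solution depends only on the loose variables of $\varrho u$, for the nodes $u$ of $\pi t$ that correspond to flex nodes of $s$. By Lemma~\ref{lem:context}, we still have a solution if we replace a value $\varrho H=\lambda\Gamma.\,P$ by $\lambda\Gamma.\,P'$, where $P\sqsubseteq P'$.

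Given such a $P'$, let $\varrho'$ result from $\varrho$ by setting $\varrho'H=\lambda\Gamma.\,\br{P,P'}$. Then $\varrho'\pi$ is a solution, and $\sigma$ is an instance of it. By maximality, $\varrho'\pi=\theta\varrho\pi$ for some $\theta$. Since $\pi$ is a stump, $\varrho'H=\theta\varrho H$. So $\br{P,P'}$ is an instance of $P$, and therefore $P'$ is as well.

Thus Proposition~\ref{prop:flex} applies to each $\varrho H$ and yields a forest $S_H$. Replacing each $\varrho H$ by $\lambda\Gamma.\,\gen(S_H)$ gives a candidate that is a solution and has $\sigma$ as an instance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A finite CSU contains a minimal one, $U$. Each $\sigma\in U$ is maximal and is an instance of the small stump $\cut(\sigma)$. By Proposition~\ref{prop:rigid}, $\cut(\sigma)\,t$ has the shape of $s$. By Lemma~\ref{lem:maximal}, $\sigma$ is an instance of a returned candidate. Hence so is every solution.
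\end{proof}

\section{Consequences}\label{sec:consequences}

Among the one-sided problems that have a finite CSU, the procedure decides unifiability. It also turns the absence of a finite CSU into a property with finite witnesses.

\begin{cor}\label{cor:semi}
It is semidecidable whether a one-sided problem has no finite CSU.
\end{cor}
\begin{proof}
By Theorem~\ref{thm:main}, there is no finite CSU exactly if some solution is not an instance of a returned candidate. Solutions can be enumerated. Being an instance of a candidate is decidable: we compare the rigid nodes of the stump and apply Lemma~\ref{lem:instance} to each hole.
\end{proof}

The same argument gives a complete enumeration for every one-sided problem. It first outputs the returned candidates and then the solutions that are not instances of them. The second phase produces output exactly if no finite CSU exists.

\begin{cor}\label{cor:dichotomy}
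A one-sided problem whose pattern side is flex has only finitely many maximal unifiers, up to mutual instantiation. Hence it has either a finite CSU or no minimal CSU.
\end{cor}
\begin{proof}
Every term has the shape of $s$. So Lemma~\ref{lem:maximal} applies to every maximal solution, with the stump that consists only of holes.
\end{proof}

\begin{exa}
The second alternative occurs. Consider
\[ \lambda x.\,Y\unif\lambda x.\,F\,(\lambda k.\,k\,x)\,(\lambda y.\,\cst a) \]
and its solution $F\mapsto\lambda p\,q.\;p\,(\lambda z.\,q\,z)$. Suppose that there is a minimal CSU. By Lemmas~\ref{lem:maximal} and~\ref{lem:instance}, some loosening of $\br{p\,(\lambda z.\,\br{q\,\br z})}$ folds into a forest that has no crossing and is a solution. The loosening then has both properties as well. But in every loosening without a crossing, $z$ lies directly below $p$, and so $x$ does not disappear.
\end{exa}

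For matching, no forests are needed, and the bound becomes explicit.

\begin{cor}\label{cor:matching}
Let $s$ be ground.
\begin{enumerate}
\item If $s\unif t$ has a finite CSU, then the small stumps that are solutions form a CSU. Their branches obey the bound of Lemma~\ref{lem:small}, which depends on $t$ only through the types of its free variables.
\item One can compute finitely many matching problems such that $s\unif t$ has a finite CSU if and only if none of them is solvable.
\end{enumerate}
\end{cor}
\begin{proof}
Having the shape of $s$ now means being equal to $s$, so (1) follows from Proposition~\ref{prop:rigid}. More precisely, a finite CSU exists if and only if $\cut(\sigma)$ is a solution for every solution $\sigma$.

For (2), take a small stump $\pi$ that is not a solution. Fill each of its holes either with a fresh constant of base type or with a node that is late at this place, is not foreign, and has new holes as children. There are finitely many results $\pi'$, up to renaming. We output the problems $s\unif\pi't$.

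If an instance $\sigma$ of $\pi'$ is a solution, then $\cut(\sigma)=\pi$, and there is no finite CSU. Conversely, let $\sigma$ be a solution such that $\cut(\sigma)$ is not. In $\sigma$, replace all free variables and all constants that do not occur in $s$ by terms $\lambda\_.\,\cst c$, with fresh constants $\cst c$. The result is still a solution, and it is an instance of some $\pi'$.
\end{proof}

Matching with one base type is decidable if all variables and constants have order at most four~\cite{Pad00}. The problems in (2) stay within this class, so there the existence of a finite CSU is decidable.

\section{Limits of the Fragment}\label{sec:solid}

The solid oracle of~\cite{VBN21} suggests replacing the linear pattern by a linear solid term. Theorem~\ref{thm:main} then fails.

\begin{thm}\label{thm:solid}
From a deterministic two-counter machine, one can compute a problem $s\unif t$ over one base type such that
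\begin{itemize}
\item $s$ is linear and solid and shares no free variables with $t$;
\item $t$ has a single free variable, which has order five; and
\item the problem has exactly one unifier if the machine halts, and none otherwise.
\end{itemize}
\end{thm}
\begin{proof}
A transition $\tau=(q,\mathit{op},j,q')$ goes from state $q$ to $q'$ and applies $\mathit{op}\in\{\mathrm{inc},\mathrm{dec},\mathrm{zero}\}$ to counter $j\in\{1,2\}$. A dec transition requires that the counter is positive, and a zero transition that it is $0$. The machine starts in $q_0$ with both counters $0$. We model halting by a transition stop from the final state, with $j=1$, no condition, and no target. At most one transition is enabled in each configuration.

Let $\iota$ be the base type and $\amp$ a binary constant. Both $s$ and $t$ begin by binding the following \emph{letters}:
\[ 0,1,*,k,e:\iota,\qquad d:\iota\to\iota,\qquad \ell:\iota^2\to\iota,\qquad q:\iota^3\to\iota,\qquad c_\tau:\iota^5\to\iota, \]
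with one letter $q$ per state and one letter $c_\tau$ per transition. Being bound, the letters cannot occur in a unifier.

For $\tau\neq\mathrm{stop}$ we define three terms with parameters $g:\iota\to\iota$ and $n_1,n_2,l,n:\iota$ and a continuation $K:(\iota\to\iota)\to\iota\to\iota\to\iota$:
\begin{align*}
A_\tau&=\lambda g\,n_1\,n_2\,l\,n\,K.\;\;c_\tau\,(g\,k)\,n_1\,n_2\,l\,n\amp\bigl(K\,g_0\,(\ell\,0\,n_j)\,0\amp K\,g_1\,(\ell\,1\,n_j)\,1\bigr),\\
B_\tau&=\lambda g\,n_1\,n_2\,l\,n\,K.\;\;K\,(\lambda z.\,k)\,k\,k,\\
C_\tau&=\lambda g\,n_1\,n_2\,l\,n\,K.\;\;g\,\bigl(d\,(K\,(\lambda z.\,k)\,k\,k)\amp K\,(\lambda z.\,z)\,k\,k\bigr).
\end{align*}
For $\nu\in\{0,1\}$, the term $g_\nu$ is $\lambda z.\,q'\,z\,n_1\,n_2$ with $n_j$ replaced by $\nu$ if $\mathit{op}=\mathrm{inc}$, and by $n$ otherwise. For stop we omit $K$ and use the bodies $c_{\mathrm{stop}}\,(g\,k)\,n_1\,n_2\,l\,n$, $\;e$, and $g\,(d\,k)$, respectively.

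Let $\seq w$ list the terms
\[ c_\tau\,(q\,k\,a_1\,a_2)\,a_1\,a_2\,(\ell\,a_j\,a)\,a \]
for all transitions $\tau$, with source $q$ and counter $j$, and all $a_1,a_2,a\in\{0,1,*\}$. We require $a_j=*$ for zero transitions and $a_j\ne*$ for dec transitions. The problem $s\unif t$ combines, by means of $\amp$, the three equations
\begin{align}
Y\,\seq w&\unif X\,\seq A\,(\lambda z.\,q_0\,z\,{*}\,{*})\,(\ell\,{*}\,{*})\,{*},\label{eq:a}\\
e&\unif X\,\seq B\,(\lambda z.\,k)\,k\,k,\label{eq:b}\\
Y'\,(d\,k)&\unif X\,\seq C\,(\lambda z.\,z)\,k\,k.\label{eq:c}
\end{align}
Equation~\eqref{eq:a} says that all letters on its right-hand side lie within occurrences of terms from $\seq w$. Equation~\eqref{eq:c} says the same for $d\,k$. The value of $X$ determines those of $Y$ and $Y'$.

Let $X\mapsto\lambda\seq x\,g^0\,l^0\,n^0.\,P$ be part of a unifier. By~\eqref{eq:b}, the head of $P$ is one of the variables $x_\tau$, and the same holds for the body of its continuation, recursively. So $P$ is a chain of \emph{steps} that ends with $x_{\mathrm{stop}}$. Let $g^i,l^i,n^i$ be the variables bound by the continuation of step~$i$.

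In~\eqref{eq:a}, each step is evaluated once for every assignment of $0$ or $1$ to the earlier variables $n^i$ with $i\geq1$. Every time, it must produce a term from $\seq w$. Looking at the heads of the values, we see that its five arguments must be variables of the kinds $g,n,n,l,n$. For the first argument, note that the probe $k$ is the value of no variable in scope. By induction along the chain, the values of $g^i$ and $l^i$ are $\lambda z.\,q\,z\,n^a\,n^b$ and $\ell\,n^i\,n^{p(i)}$. Here $q$, $a$, $b$, and $p(i)$ do not depend on the assignment, $p(0)=0$, and $p(i)<i$ for $i\geq1$.

Let $n^0$ represent the number $0$, and for $i\geq1$ let $n^i$ represent the successor of the number represented by $n^{p(i)}$. Then each $g^i$ represents a configuration. Distinct variables $n^i$ differ under some assignment. So the first argument of a step determines the other four. Moreover, the check succeeds exactly if the transition of the step is enabled in the configuration that its first argument represents. The new variable $g^i$ then represents the next configuration.

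In~\eqref{eq:c}, the continuation of step $i$ is evaluated below $d$ with $g^i=\lambda z.\,k$, while all earlier $g$-variables are the identity. The result must be $k$. This happens exactly if the first argument of step $i+1$ is $g^i$. Hence $P$ spells out the halting run of the machine and is unique. Conversely, the chain built from a halting run satisfies all three equations.
\end{proof}

\begin{cor}
No terminating procedure returns a set of unifiers that is complete whenever a finite CSU exists, for either of the following classes of variable-disjoint problems:
\begin{enumerate}
\item a linear solid term against an arbitrary term;
\item a possibly nonlinear pattern against an arbitrary term.
\end{enumerate}
\end{cor}
\begin{proof}
The problems of Theorem~\ref{thm:solid} always have a finite CSU, and it is nonempty exactly if the machine halts. This is undecidable~\cite{Min67}. For (2), use $\cst c\,Z\,Z\unif\cst c\,s\,t$ with a fresh variable $Z$.
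\end{proof}

\section{Discussion and Related Work}\label{sec:related}

Our results connect three lines of research.

The first identifies fragments in which every problem has a finite CSU. It includes patterns~\cite{Mil91}, functions-as-constructors~\cite{LM16}, and the solid fragment~\cite{VBN21}. Niederhauser and Middeldorp recently studied deterministic higher-order patterns, which may need infinite CSUs~\cite{NM26a} but have finite ones under a linearity condition~\cite{NM26b}. Prehofer~\cite{Pre95} treated problems with one linear side, but for preunification and with second-order terms on the other side. Theorem~\ref{thm:main} does not subsume these results, since their restricted side need not be a linear pattern. In exchange, it leaves the other side unrestricted, and it covers each problem that has a finite CSU even if similar problems do not.

The second line concerns matching. The closest precursor of Proposition~\ref{prop:rigid} is Dowek's work on order three~\cite{Dow94}. He also distinguishes arguments that act as projections from those that produce output, and he uses this distinction to shorten solutions. We use it to lengthen them. He further observes that Huet's search~\cite{Hue75}, pruned by a decision procedure for matching, terminates on third-order problems with a finite CSU. That search diverges on the remaining problems and gives no a priori bound. Comon and Jurski~\cite{CJ97} describe the solutions up to order four by tree automata. Stirling~\cite{Sti09} presents an argument for the decidability of matching at all orders. We do not use it, and we claim no decidability result for matching beyond order four. The construction in Section~\ref{sec:solid} borrows from undecidability proofs for $\beta$-matching~\cite{Loa03,Dud26}, where one equation fixes the form of a solution and others check a computation.

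The third line concerns flex-flex pairs. Jensen and Pietrzykowski~\cite{JP76} enumerate their unifiers, and Huet~\cite{Hue76} showed that minimal CSUs need not exist. Pruning outside the pattern fragment is used in dependent type checking, under conditions that make it safe to drop an argument~\cite{AP11}. We know of no earlier bound on the maximal unifiers of pruning problems with arbitrary arguments. The two-valued notion of cleanness is familiar from unary PCF~\cite{Loa98}, and forests without crossings resemble the safe $\lambda$-terms of Blum and Ong~\cite{BO09}. No result about either is needed here.

\section{Conclusion}

For a linear pattern and a variable-disjoint term of any order, a finite CSU can be computed whenever one exists. The restriction to linear patterns cannot be relaxed to linear solid terms or to nonlinear patterns.

To serve as an oracle in the sense of~\cite{VBN21}, a procedure must also know that its answer is complete. For matching, Corollary~\ref{cor:matching} reduces this to finitely many solvability questions. For flex-flex pairs with a pattern side, we leave open whether it is decidable. It would also be useful to replace the bound $d(A)$ by a search that builds forests without crossings on demand.

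\end{document}
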